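# Dimension-Free Pathwise Stability of Flows and Diffusions with Ferromagnetic Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A flow or diffusion model assigns an exact sample to each seed, but solvers, learned networks and distilled models only approximate its dynamics. Grönwall's inequality allows their errors to grow exponentially in the dimension. We prove that this cannot happen for *ferromagnetic* data, which include all bounded distributions with submodular energy, at every temperature. Over $L$ units of log signal-to-noise ratio, an error of $\delta$ per pixel in the dynamics moves the sample by $O(L(\delta\log(1/\delta))^{1/3})$ per pixel. The constant is absolute, and the errors may be chosen by an adversary who knows the entire seed. The result covers the deterministic flow, the statistically optimal SDE and the samplers between them, under every interpolation schedule. We deduce that explicit Euler recovers the exact flow matching sample of a seed in polylogarithmically many steps, and in a number of steps independent of the lattice size for the critical Ising model. We also deduce that the seed-to-sample map is Hölder stable under arbitrary perturbations of the data, up to a logarithm of the dimension.

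## 1 Background

Flows and diffusions turn a random seed into a sample by solving a differential equation. Damsholt, Frellsen and Ditlevsen (2026) showed that a change of interpolation schedule only reparameterizes the solution path. Each seed therefore has one exact image, and they evaluate solvers by the pixel-wise distance to that image. Their fast schedules are derived for Gaussian data, while their experiments use strongly non-Gaussian images.

This way of evaluating samplers raises a basic question. *If the dynamics are followed with a small error per pixel, is the sample correct up to a small error per pixel, however many pixels there are?* For general data the answer is no (Example 5.3). We show that it is yes for a large class of data with multiple modes, phase transitions and long-range dependence.

### 1.1 Stochastic interpolants

Let $X\sim\rho$ take values in $Q=[-1,1]^d$ and have mean $\mu$. No density is assumed. Let $Z\sim\mathcal N(0,\mathbf I)$ be independent of $X$, and consider the interpolant $I_t=\alpha_tZ+\beta_tX$ (Albergo et al., 2025). The ratio $\tau_t=\beta_t/\alpha_t$ increases from $0$ to $\infty$, and $\beta_1=1$.

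Write $\eta_Z,\eta_X$ for the conditional means of $Z,X$ given $I_t$, and $s$ for the score of $I_t$. The SDE

$$
dX_t=(\dot\alpha_t\eta_Z+\dot\beta_t\eta_X+\varepsilon_ts)(t,X_t)\,dt+\sqrt{2\varepsilon_t}\,dW_t \tag{1}
$$

has the same marginals as $I_t$. We take

$$
\varepsilon_t=\kappa\,\varepsilon_t^*,\qquad \varepsilon^*_t=\alpha_t^2\tfrac{d}{dt}\log\tau_t,\qquad \kappa\in[0,1].
$$

The case $\kappa=0$ is the ODE and $\kappa=1$ is the statistically optimal SDE. The *lazy* schedules of Damsholt et al. satisfy $\alpha^2+\beta^2=1$ in the first case and $\alpha^2+\beta^2=\beta$ in the second. The latter start from a point mass.

We measure errors per pixel, in the norm

$$
\|v\|:=|v|_1/d .
$$

For $x,x'\in Q$, the pixel-wise root mean square error lies between $\|x-x'\|$ and $\sqrt{2\|x-x'\|}$. The Euclidean norm is $|\cdot|$, and $\mathbf 1$ is the all-ones vector. Inequalities and positive parts of vectors are taken coordinatewise. The letter $C$ denotes absolute constants.

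### 1.2 Ferromagnetic data

For $\tau\ge0$ and $y\in\mathbb R^d$, define

$$
\rho_{\tau,y}(dx)\propto e^{\langle y,x\rangle-\tau^2|x|^2/2}\rho(dx),\qquad m(\tau,y):=\int x\,\rho_{\tau,y}(dx).
$$

Then $\eta_X(t,x)=m(\tau_t,\tau_tx/\alpha_t)$. The Jacobian $\nabla_ym$ is the covariance matrix of $\rho_{\tau,y}$, so its entries lie in $[-1,1]$.

**Definition 1.1** (ferromagnetic law). A law $\rho$ on $Q$ is *ferromagnetic* if $y\le y'$ implies $m(\tau,y)\le m(\tau,y')$ for all $\tau$. Equivalently, all posterior covariances are non-negative.

Suppose $\rho$ has density proportional to $e^{-U}$ with respect to a product measure, and $U$ is submodular:

$$
U(x\vee x')+U(x\wedge x')\le U(x)+U(x').
$$

Each $\rho_{\tau,y}$ has the same form, so $\rho$ is ferromagnetic by the FKG inequality (Fortuin et al., 1971; Karlin and Rinott, 1980). Examples are:

- Ising models with non-negative couplings, on any graph and with arbitrary external fields;
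- total variation and Huber image priors, with arbitrary non-convex single-pixel potentials;
- all marginals of these models.

## 2 Contributions

1. Theorem 5.1 is a stability estimate for (1) with ferromagnetic data. It involves neither the dimension nor a Lipschitz constant, and it holds for the ODE. By Corollary 5.2, a typical seed is stable against all small errors simultaneously.
2. Theorem 6.3 and Corollary 6.4 give pathwise convergence in $\operatorname{polylog}(d)$ steps. They cover Euler's method under the linear and lazy ODE schedules, and Euler–Maruyama under the lazy point mass schedule. For the critical Ising model the number of steps is independent of $d$.
3. Theorem 7.1 shows that two data laws that are close per pixel produce nearly the same sample from the same seed, provided one of them is ferromagnetic. This also gives a transport–entropy inequality that holds through phase transitions.

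## 3 Related work

Guarantees for general data bound a divergence between the generated law and the target. Their step counts grow with the dimension (Benton et al., 2024), the radius of the support (Gatmiry et al., 2026) or the entropy (Aghapour et al., 2026). All three are polynomial in $d$ for the lattice models above. These results use stronger distances between laws than ours, but do not control the sample belonging to a given seed.

Analyses that couple trajectories rely on log-concavity or regularity of the score (Bruno et al., 2023; Beyler and Bach, 2025; Pfarr et al., 2026). So do error bounds for flow map distillation (Boffi et al., 2025). For ferromagnetic data, the Lipschitz constant can be of order $d$ at unit signal-to-noise ratio. Del Bono et al. (2026) study diffusion models at criticality in a Gaussian field theory.

For $\kappa=0$, the seed-to-sample map is that of Kim and Milman (2012). For $\kappa=1$, it is the Brownian transport map (Mikulincer and Shenfeld, 2021). Chewi et al. (2025, 2026) prove stability of the former in the target law under regularity assumptions. Their modulus of continuity is better than ours, while we allow maps that are discontinuous.

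The case $\kappa=1$ is also stochastic localization (Eldan, 2013). The closest earlier work is that of Nam, Sly and Zhang (2022), who construct a strong solution of this SDE for the Ising model on an infinite tree, in a range of temperatures. El Alaoui et al. (2023) apply stochastic localization to the random field Ising model. El Alaoui et al. (2022) use it to sample a high-temperature spin glass in a dimension-normalized distance.

Our proof borrows four ideas. Order preservation and a conservation law imply $L^1$ stability (Crandall and Tartar, 1980). Linear functionals of the score are sub-Gaussian, a fact closely related to the covariance bound of Eldan (2020). A vector with small $\ell^1$ norm has a sparse random substitute, which is Maurey's empirical method (Pisier, 1981). Finally, mutual information bounds the bias of an adaptive choice (Russo and Zou, 2016).

## 4 A schedule-free form of the sampler

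We first remove the schedule from the problem. All proofs are in Appendix A.

Use $\ell=\log\tau\in\mathbb R$ as time, and always write $\tau=e^\ell$. The *seed* is the stationary Ornstein–Uhlenbeck process

$$
d\xi_\ell=-\kappa\xi_\ell\,d\ell+\sqrt{2\kappa}\,dB_\ell,\qquad \xi_\ell\sim\mathcal N(0,\mathbf I).
$$

For the ODE, it is a constant Gaussian vector $z$. For $\kappa=1$, the process $\tau\xi_\ell$ is a Brownian motion in the time $\tau^2$. Put $\gamma=1+\kappa$ and consider

$$
\dot r_\ell=\gamma\big(f(\ell,r_\ell)-r_\ell\big),\qquad f(\ell,r):=m(\tau,\tau\xi_\ell+\tau^2r). \tag{2}
$$

Thus $r$ is a moving average of the data predictions. Define

$$
P_\tau:=\operatorname{Law}(Z+\tau X),\qquad \Delta(\tau):=\sup_{u\le\tau}\mathbb E\big\|\mathbb E[X\mid Z+uX]-\mu\big\|,
$$

and let $\chi:=\operatorname{Var}\langle\mathbf 1,X\rangle/d\le d$ be the *susceptibility*.

The next proposition collects standard facts. Its second part is a form of the pathwise conversion of Damsholt et al.

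**Proposition 4.1.** *Let $\rho$ be any law on $Q$.*

1. *Equation (2) has a unique bounded solution on $\mathbb R$. It takes values in $Q$ and is adapted to the seed.*
2. *The vector $\xi_\ell+\tau r_\ell$ has law $P_\tau$. For every schedule, $X_t=\alpha_t\xi_\ell+\beta_tr_\ell$ with $\ell=\log\tau_t$ solves (1).*
3. *The sample $X_1=\lim_{\ell\to\infty}r_\ell$ has law $\rho$, and*
$$
\mathbb E\|X_1-r_\ell\|\le4/\tau,\qquad \mathbb E\|r_\ell-\mu\|\le\Delta(\tau)\le\tau\sqrt d .
$$
*If $\rho$ is ferromagnetic, then $\Delta(\tau)\le\tau\sqrt\chi$.*

## 5 Pathwise stability

Fix $\ell_0\in\mathbb R$ and an integer $L\ge1$. Divide the window $[\ell_0,\ell_0+L]$ into the unit blocks $J_j=[\ell_0+j-1,\ell_0+j)$.

An *approximate path* is a solution of

$$
\dot{\hat r}_\ell=\gamma(\hat m_\ell-\hat r_\ell)
$$

with $\hat r_{\ell_0}\in Q$ and measurable predictions $\hat m_\ell\in Q$. Its *residual* is $\hat m_\ell-f(\ell,\hat r_\ell)$. Define the concave, non-decreasing function

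$$
\omega(\delta):=\big(\delta\log(e/\delta)\big)^{1/3}\quad(0<\delta\le1),
$$

with $\omega(0)=0$ and $\omega(\delta)=1$ for $\delta\ge1$.

**Theorem 5.1** (dimension-free stability). *Let $\rho$ be ferromagnetic and $\kappa\in[0,1]$. Let $\hat r$ be a random approximate path, with arbitrary dependence on the entire seed. Suppose that*

$$
\mathbb E\|\hat r_{\ell_0}-r_{\ell_0}\|\le\delta_0,\qquad \mathbb E\int_{J_j}\|\hat m_\ell-f(\ell,\hat r_\ell)\|\,d\ell\le\delta_j\quad(1\le j\le L).
$$

*Then, for every $\ell$ in the window,*

$$
\mathbb E\|\hat r_\ell-r_\ell\|\le C\sum_{j=0}^L\omega(\delta_j).
$$

By Proposition 4.1, a window of length $O(\log(d/\zeta))$ captures the whole generation process up to error $\zeta$. A per-pixel residual of $1/\operatorname{polylog}(d)$ therefore suffices for any fixed accuracy.

The residual needs no regularity and may be concentrated on the pixels to which the given seed is most sensitive. For a learned predictor clipped to $Q$, it is the prediction error along the generated path. For a distilled flow map, it is, up to a time-dependent weight, the quantity penalized by the Lagrangian loss of Boffi et al. (2025).

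**Corollary 5.2** (all errors at once). *Fix $\delta_0,\dots,\delta_L>0$ and $\ell$ in the window. For each seed, let $\mathcal A(\xi)$ be the set of approximate paths with initial error below $\delta_0$ and integrated residual below $\delta_j$ on each $J_j$. If $\rho$ is ferromagnetic, then*

$$
\mathbb E\sup_{\hat r\in\mathcal A(\xi)}\|\hat r_\ell-r_\ell\|\le C\sum_{j=0}^L\omega(\delta_j).
$$

Some assumption on the data is necessary, even for a mixture of two product laws.

**Example 5.3.** Let $\rho$ be the equal mixture of the point mass at $0$ and the uniform law on $\{\pm1\}^d$. The path $\hat r\equiv0$ has expected residual at most $Cd^{-1/4}$ at all times. On a window from $\tau=1/d$ to $\tau\asymp d$, the sum in Theorem 5.1 tends to zero, but the final error tends to $1/2$.

We now outline the proof of Theorem 5.1. Monotonicity lets us look for one path that lies above both $r$ and $\hat r$. Its distance from $r$ is then just a difference of mean brightness. Mean brightness is conserved by the exact sampler, and it is nearly conserved under perturbations that carry little information about the seed.

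The difficulty is that a small residual can carry unlimited information about the seed. We therefore replace it by a sparse Poisson pattern, which we treat as a tilt of the data law. The replacement creates a new residual, but a small uniform shift makes this half as large as the old one. Iterating removes the residual at a summable cost.

## 6 Fast pathwise sampling

Take $N$ steps of size $h=L/N\le1/2$, and put $\ell_k=\ell_0+kh$ and $\tau_k=e^{\ell_k}$. One initial step goes from $\tau=0$ to $\tau_0$.

**Definition 6.1** ($\delta$-accurate solver). A *$\delta$-accurate solver* is a recursion

$$
\hat r_{k+1}=e^{-\gamma h}\hat r_k+(1-e^{-\gamma h})\hat m_k,\qquad \hat r_0,\hat m_k\in Q,
$$

for which there are random offsets $c_k\in\mathbb R^d$ satisfying

$$
\mathbb E\|\hat r_0-\mu\|\le\delta,\qquad \mathbb E\|c_k\|\le\delta,\qquad \mathbb E\|\hat m_k-f(\ell_k,\hat r_k+c_k)\|\le\delta .
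$$

We require $(\hat r_k,c_k,\xi_{\ell_k})$ to be independent of the increments of $B$ after $\ell_k$.

The offsets absorb the differences between schedules.

**Proposition 6.2.** *Let $\tau_0\le1$. With the exact predictor and the grid above, each of the following methods is a $C(h+\tau_0)$-accurate solver, with state $\alpha\xi_{\ell_k}+\beta(\hat r_k+c_k)$ at the $k$-th grid point:*

1. *explicit Euler for the ODE with the linear schedule $(1-t,t)$;*
2. *explicit Euler for the ODE with the lazy schedule $(\cos\varphi,\sin\varphi)$, in the time $\varphi$;*
3. *Euler–Maruyama for the statistically optimal SDE with the lazy point mass schedule, in the time $\beta$.*

**Theorem 6.3** (pathwise discretization error). *Let $\rho$ be ferromagnetic, $\kappa\in[0,1]$ and $h\le\delta\le1$. Every $\delta$-accurate solver satisfies*

$$
\mathbb E\|\hat r_N-X_1\|\le CL\big(\delta\log(e/\delta)\big)^{1/4}+C\omega(\Delta(\tau_0))+4/\tau_N,
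$$

*where $X_1$ is the exact sample with the same seed.*

**Corollary 6.4.** *Let $0<\zeta<1/2$. For a suitable window, each method in Proposition 6.2 achieves $\mathbb E\|\hat r_N-X_1\|\le\zeta$ with the following number of steps.*

1. *For every ferromagnetic law,*
$$
N=O\big(L^5\zeta^{-4}\log(L/\zeta)\big),\qquad L=O\Big(\log\frac{2+\chi}{\zeta}\Big).
$$
*Using the bound $\chi\le d$, a single grid serves all ferromagnetic laws in dimension $d$.*
2. *For the critical zero-field nearest-neighbor Ising model on a cube in $\mathbb Z^D$, $D\ge2$, with free or fixed boundary conditions, $N$ depends only on $\zeta$ and $D$.*

Damsholt et al. keep the uniform time grid of flow matching. The next example shows that a different grid is needed for a result like Corollary 6.4.

**Example 6.5.** Let $X=\mathbf 1$ with probability $3/4$ and $X=-\mathbf 1$ otherwise. Then $m(\tau,y)=\tanh(\langle\mathbf 1,y\rangle+\frac12\log3)\mathbf 1$. Run Euler's method with the linear schedule on any grid whose first point satisfies $\tau_0^2d\ge64$.

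With probability above $0.97$, we have $\langle\mathbf 1,z\rangle\ge-\tau_0d/4$. On this event, induction gives $\hat r_k\ge\frac12\mathbf 1$ for all $k$. Since $X_1=-\mathbf 1$ with probability $1/4$, the expected error exceeds $0.3$. A uniform grid in $t$ thus needs at least $\sqrt d/8$ steps.

## 7 Stability with respect to the data

Let $\nu$ be any other law on $Q$. Write $P^\nu_\tau$ for its noised laws and $X_1^\nu$ for its exact sample.

**Theorem 7.1** (same seed, nearby data). *Let $\rho$ be ferromagnetic, $\kappa\in[0,1]$ and $0<\delta\le1$. Suppose that*

$$
\operatorname{KL}(P^\nu_\tau\,\|\,P_\tau)\le\delta^2\tau^2d\qquad\text{for all }\tau>0. \tag{3}
$$

*Then the samples generated from a common seed satisfy*

$$
\mathbb E\|X_1^\nu-X_1\|\le C\log(ed/\delta)\,\omega(\delta).
$$

*Condition (3) holds whenever $W_2(\nu,\rho)\le\delta\sqrt d$.*

The common seed is a coupling, so the theorem bounds the per-pixel Wasserstein distance by relative entropies of noised laws. No concentration assumption on $\rho$ is involved.

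By identity (9) below, the left side of (3) is an integrated excess denoising loss under $\nu$. Hence, when a ferromagnetic model is fitted to arbitrary data, its excess training loss per pixel controls its sampling error per pixel, also for the ODE.

## 8 Discussion

For ferromagnetic data, the exact image of a seed is robust to small changes of the solver, the predictor and the data. The proof does not use injected noise, which is why it applies to deterministic sampling.

The exponents and constants are not optimized. Our bounds do not rank the lazy schedules against the linear one, and they do not address whether point mass schedules are optimal. They control the average pixel, so a small fraction of pixels may be wrong. For a general learned predictor, the residual must be small along its own path, which a small training loss alone need not ensure. Finally, natural images are not exactly ferromagnetic. It remains open how much negative dependence is compatible with Theorem 5.1.

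## A Proofs

### A.1 Proof of Proposition 4.1

Bounded solutions of (2) are the solutions of

$$
r_\ell=\int_{-\infty}^\ell\gamma e^{-\gamma(\ell-\ell')}f(\ell',r_{\ell'})\,d\ell'. \tag{4}
$$

The map $f(\ell,\cdot)$ is $\tau^2d$-Lipschitz in both $|\cdot|_\infty$ and $|\cdot|_1$. So (4) is a contraction on the half-line where $\tau^2d\le1/2$, and its solution extends uniquely forward. This proves part 1.

The score of $P_\tau$ is

$$
\sigma_\tau(x)=\tau m(\tau,\tau x)-x=-\mathbb E[Z\mid Z+\tau X=x].
$$

For any solution of (2), the process $x_\ell=\xi_\ell+\tau r_\ell$ satisfies

$$
dx_\ell=\big(\tau m(\tau,\tau x_\ell)+\kappa\sigma_\tau(x_\ell)\big)d\ell+\sqrt{2\kappa}\,dB_\ell,\qquad \dot r_\ell=\frac\gamma\tau\big(\sigma_\tau(x_\ell)+\xi_\ell\big). \tag{5}
$$

The drift is Lipschitz on compact time intervals, and $(P_\tau)$ solves the corresponding Fokker–Planck equation. Hence this SDE carries $P_{\tau'}$ to $P_\tau$ for $0<\tau'<\tau$.

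Start (2) at time $\ell'$ from a copy of $X$ independent of the seed. The resulting $x_\ell$ has law $P_\tau$. As $\ell'\to-\infty$, this solution converges to the bounded one, because solutions contract exponentially while $\tau^2d\le1/2$. Multiplying the SDE in (5) by $\alpha_t$ and using $\alpha_t^2\,d\ell=\varepsilon_t^*\,dt$ gives (1). This proves part 2.

By (5), $\mathbb E\|\dot r_\ell\|\le4/\tau$. This gives the existence of $X_1$ and the first bound. Also $x_\ell/\tau\to X_1$ in probability, so $X_1\sim\rho$. Equation (4) gives $\mathbb E\|r_\ell-\mu\|\le\Delta(\tau)$.

Finally, let $\Sigma_v=\operatorname{Cov}(X\mid Z+\sqrt vX)$. In stochastic localization the posterior mean is a martingale whose diffusion matrix is the posterior covariance. Therefore

$$
\mathbb E\big|\mathbb E[X\mid Z+\tau X]-\mu\big|^2=\int_0^{\tau^2}\mathbb E\sum_{i,j}(\Sigma_v)_{ij}^2\,dv .
$$

The integrand is at most $d^2$. If $\rho$ is ferromagnetic, the entries lie in $[0,1]$, and the integrand is at most $\mathbb E\langle\mathbf 1,\Sigma_v\mathbf 1\rangle\le\chi d$ by the law of total variance. Cauchy–Schwarz gives both bounds on $\Delta$. ∎

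### A.2 Three lemmas

The first lemma is the classical comparison principle.

**Lemma A.1.** *Let $F(\ell,\cdot)$ be non-decreasing and $K$-Lipschitz in $|\cdot|_1$. Suppose that $\dot v\le\gamma(F(\ell,v)+g-v)$ with $g\ge0$, and $\dot w=\gamma(F(\ell,w)-w)$. Then, for $\ell\ge\ell'$,*

$$
\|(v_\ell-w_\ell)_+\|\le e^{\gamma K(\ell-\ell')}\Big(\|(v_{\ell'}-w_{\ell'})_+\|+\gamma\int_{\ell'}^\ell\|g\|\Big).
$$

*Proof.* We have $F(v)-F(w)\le F(v\vee w)-F(w)$, and the right side has norm at most $K\|(v-w)_+\|$. Apply Grönwall's inequality to $\|(v-w)_+\|$. ∎

The second lemma says that a small uniform field dominates any change of small relative entropy, up to a small $\ell^1$ remainder.

**Lemma A.2.** *Let $\rho$ be ferromagnetic, let $\pi$ be a law on $Q$ with mean $m_\pi$, and let $u>0$. Then*

$$
\big|\big(m_\pi-m(\tau,y+u\mathbf 1)\big)_+\big|_1\le\frac{\operatorname{KL}(\pi\,\|\,\rho_{\tau,y})}{u}.
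$$

*Proof.* Let $S$ be the set of coordinates where the difference is positive. The Donsker–Varadhan inequality gives

$$
u\langle\mathbf 1_S,m_\pi\rangle-\operatorname{KL}(\pi\|\rho_{\tau,y})\le\log\int e^{u\langle\mathbf 1_S,x\rangle}\rho_{\tau,y}(dx)=\int_0^u\langle\mathbf 1_S,m(\tau,y+u'\mathbf 1_S)\rangle\,du'.
$$

By monotonicity, the last expression is at most $u\langle\mathbf 1_S,m(\tau,y+u\mathbf 1)\rangle$. ∎

The third lemma is the approximate conservation law. It holds for every $\rho$ on $Q$. Put $T_j=e^{\ell_0+j}$, and write $\mathcal I$ for mutual information.

**Lemma A.3.** *Let $u_1,\dots,u_L\ge0$. Let $\Theta_1,\dots,\Theta_L$ be random vectors with countably many values such that, for every $j$,*

$$
\mathcal I(\xi;\Theta_1,\dots,\Theta_j)+\sum_{k\le j}\mathbb E|\Theta_k|_1\le d\sum_{k\le j}T_k^2u_k^2. \tag{6}
$$

*Let $\bar r$ start from $r_{\ell_0}$, jump by $u_j\mathbf 1$ at the beginning of each $J_j$, and within $J_j$ solve*

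$$
\dot{\bar r}=\gamma\big(m(\tau,\tau\xi+\tau^2\bar r+\Theta_j)-\bar r\big).
$$

*Then $\mathbb E\langle\mathbf 1,\bar r_\ell-r_\ell\rangle\le Cd\sum_ju_j$ throughout the window.*

*Proof.* Let $P^\theta_\tau$ be the law of $Z+\tau X$ for $X\sim\rho_{0,\theta}$, and let $\sigma^\theta_\tau$ be its score. Within $J_j$, the process $\bar x=\xi+\tau\bar r$ obeys (5) for the tilted data law $\rho_{0,\Theta_j}$. We use three facts about an arbitrary law $\pi$ on $\mathbb R^d$.

*(a) Scores.* For $v\in\mathbb R^d$,

$$
|\mathbb E_\pi\langle v,\sigma^\theta_\tau\rangle|\le|v|\sqrt{2\operatorname{KL}(\pi\|P^\theta_\tau)}.
$$

Indeed, $\sigma^\theta_\tau$ is a conditional mean of $-Z$. By Jensen's inequality, $\mathbb E e^{\lambda\langle v,\sigma^\theta_\tau\rangle}\le e^{\lambda^2|v|^2/2}$ under $P^\theta_\tau$. Apply Donsker–Varadhan and optimize over $\lambda$.

*(b) Translations.* Translating $\pi$ by $v$ increases $\sqrt{2\operatorname{KL}(\pi\|P^\theta_\tau)}$ by at most $|v|$. To see this, let $p$ be the density of $P^\theta_\tau$. Then

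$$
\frac{p(x+v)}{p(x)}=\mathbb E\big[e^{-\langle v,Z\rangle-|v|^2/2}\,\big|\,Z+\tau X=x\big]\ge e^{\langle v,\sigma^\theta_\tau(x)\rangle-|v|^2/2}.
$$

By (a), the relative entropy increases by at most $|v|\sqrt{2\operatorname{KL}}+|v|^2/2$, as claimed.

*(c) Tilts.* Replacing $\theta$ by $\theta'$ increases $\operatorname{KL}(\pi\|P^\theta_\tau)$ by at most $2|\theta-\theta'|_1$. This holds because $d\rho_{0,\theta}/d\rho_{0,\theta'}\le e^{2|\theta-\theta'|_1}$ on $Q$.

Now fix $\ell\in J_j$ and condition on $(\Theta_1,\dots,\Theta_j)=(\theta_1,\dots,\theta_j)$. Let $H$ be the relative entropy of the conditional law of the seed with respect to its original law. The average of $H$ over the conditioning is the mutual information in (6).

Let $S_0$ be the seed up to time $\ell_0$. For $k\ge1$, let $S_k$ be the increments of $\sqrt\kappa B$ on $J_k$. These pieces are independent under the original law. Under the conditional law, let $H_k$ be the expected relative entropy of $S_k$ given the earlier pieces, with respect to the original law of $S_k$. The chain rule gives $\sum_kH_k\le H$.

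We track the relative entropy of the conditional law of $\bar x$ with respect to $P_\tau^{\theta_k}$, where $\theta_0=0$. Before the first jump it is at most $H_0$, by data processing. Block $k$ then has three effects.

1. The change of tilt adds at most $2|\theta_k-\theta_{k-1}|_1$, by (c).
2. The jump translates $\bar x$ by a vector of length $T_{k-1}u_k\sqrt d$, which is covered by (b).
3. Running the equation adds at most $H_k$.

For the third effect, note that the starting state is a function of $S_0,\dots,S_{k-1}$. By the chain rule and convexity, the relative entropy of the pair (starting state, $S_k$) with respect to $P^{\theta_k}_{T_{k-1}}\otimes\operatorname{Law}(S_k)$ exceeds that of the starting state by at most $H_k$. The solution map sends this product law to $P^{\theta_k}_\tau$, so data processing gives the claim.

Combine these effects using $(M+\sqrt K)^2+K'\le(M+\sqrt{K+K'})^2$ for $M,K,K'\ge0$. At time $\ell$ we obtain

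$$
\sqrt{2\operatorname{KL}}\le\sqrt d\sum_{k\le j}T_ku_k+\Big(2H+8\sum_{k\le j}|\theta_k|_1\Big)^{1/2}.
$$

Apply (a) with $v=\mathbf 1$, and average over the conditioning. Jensen's inequality and (6) give

$$
\mathbb E\langle\mathbf 1,\sigma^{\Theta_j}_\tau(\bar x_\ell)\rangle\le4d\sum_{k\le j}T_ku_k .
$$

Since $\mathbb E\xi_\ell=0$ and $\tau\ge T_j/e$, the second identity in (5) yields

$$
\frac{d}{d\ell}\mathbb E\langle\mathbf 1,\bar r_\ell\rangle\le Cd\sum_{k\le j}e^{k-j}u_k\qquad\text{on }J_j.
$$

Integrate, add the jumps and sum the geometric series. The result follows because $\mathbb Er_\ell=\mu$ for all $\ell$, by Proposition 4.1(2). ∎

### A.3 Proofs for Section 5

We prove a one-sided statement that also allows a uniform shift of the input.

**Proposition A.4.** *Let $\rho$ be ferromagnetic and $a\ge0$. Let $v$ be a random absolutely continuous path in $Q$ such that*

$$
\dot v\le\gamma\big(f(\ell,v+a\mathbf 1)+g-v\big),\qquad 0\le g\le2\cdot\mathbf 1 .
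$$

*Suppose that $\mathbb E\|(v_{\ell_0}-r_{\ell_0})_+\|\le\delta_0$ and $\mathbb E\int_{J_j}\|g\|\le\delta_j$. Then, throughout the window,*

$$
\mathbb E\|(v_\ell-r_\ell)_+\|\le C\Big(La+\sum_{j=0}^L\omega(\delta_j)\Big).
$$

*Proof.* The claim is trivial if some $\delta_j\ge1$. By continuity of $\omega$, we may therefore assume $0<\delta_j<1$. Since $\omega(2^{-n}\delta)^3\le(n+1)2^{-n}\omega(\delta)^3$ for $\delta\le1$, we have

$$
\sum_{n\ge0}\omega(2^{-n}\delta)\le C\omega(\delta). \tag{7}
$$

Replacing $\delta_j$ by $\max_{k\le j}2^{k-j}\delta_k$ thus changes the claimed bound by at most a constant factor. So we may also assume $\delta_k\le2^{j-k}\delta_j$ for $k\le j$. For $n\ge0$, put

$$
\delta_{j,n}=2^{-n}\delta_j,\qquad a_{j,n}=\omega(\delta_{j,n}),\qquad q_{j,n}=a_{j,n}/400,\qquad A_{j,n}=a+\sum_{n'<n}a_{j,n'} .
$$

By (7), $A_j:=\lim_nA_{j,n}\le a+C\omega(\delta_j)$.

*Step 1: replacing the residual by sparse tilts.* Enlarging the probability space, we construct paths $v^n$, residuals $0\le g^n\le2\cdot\mathbf 1$ and tilts $\Theta^n_j\ge0$ such that, on $J_j$,

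$$
\dot v^n\le\gamma\Big(m\big(\tau,\tau\xi+\tau^2(v^n+A_{j,n}\mathbf 1)+\Theta_j^n\big)+g^n-v^n\Big),\qquad \mathbb E\int_{J_j}\|g^n\|\le\delta_{j,n}. \tag{8}
$$

For $n\ge1$ we will also have $v^n_{\ell_0}\le r_{\ell_0}$. Start with $v^0=v$, $g^0=g$ and $\Theta^0_j=0$.

Given stage $n$, let $p^n$ solve

$$
\dot p^n=\gamma(g^n-p^n),\qquad p^n_{\ell_0}=(v^n_{\ell_0}-r_{\ell_0})_+ ,
$$

and put $v^{n+1}=v^n-p^n$. Then $0\le p^n\le2\cdot\mathbf 1$ and $v^{n+1}_{\ell_0}\le r_{\ell_0}$. Let $p^*_{j,n}$ be the coordinatewise supremum of $p^n$ on $J_j$. Variation of constants and $1\le\gamma\le2$ give

$$
\mathbb E\|p^*_{j,n}\|\le2e\sum_{k=0}^je^{k-j}\delta_{k,n}\le21\,\delta_{j,n}.
$$

On $J_j$, abbreviate $q=q_{j,n}$ and set

$$
w=T_j^2p^*_{j,n},\qquad y=\tau\xi+\tau^2(v^{n+1}+A_{j,n}\mathbf 1)+\Theta^n_j .
$$

Since $\tau^2p^n\le w$, inequality (8) and monotonicity imply

$$
\dot v^{n+1}\le\gamma\big(m(\tau,y+w)-v^{n+1}\big).
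$$

Let $\mathcal G_n$ be generated by the seed, the paths $v,g$ and all earlier random choices. Both $y$ and $w$ are $\mathcal G_n$-measurable. Given $\mathcal G_n$, draw vectors $\Pi_{j,n}$, independently over $j$, with independent Poisson coordinates of means $w_i/q$. Define

$$
\Theta^{n+1}_j=\Theta^n_j+q\Pi_{j,n},\qquad g^{n+1}=\big(m(\tau,y+w)-m(\tau,y+q\Pi_{j,n}+\tau^2a_{j,n}\mathbf 1)\big)_+ .
$$

The differential inequality in (8) then holds at stage $n+1$.

To bound the new residual, put $\pi=\rho_{\tau,y+w}$ and $V=q\Pi_{j,n}-w$. Then

$$
\operatorname{KL}(\pi\,\|\,\rho_{\tau,y+q\Pi_{j,n}})=\log\int e^{\langle V,x\rangle}\pi(dx)-\langle V,m_\pi\rangle .
$$

Given $\mathcal G_n$, the vector $V$ is centered. By Jensen's inequality, the conditional expectation of this relative entropy is at most

$$
\log\int\exp\Big(\sum_i\frac{w_i}q(e^{qx_i}-1-qx_i)\Big)\pi(dx)\le q|w|_1 .
$$

Lemma A.2 with $u=\tau^2a_{j,n}$ now gives

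$$
\mathbb E\|g^{n+1}_\ell\|\le\frac{q\,\mathbb E\|w\|}{\tau^2a_{j,n}}\le\frac{21e^2}{400}\,\delta_{j,n}\le\delta_{j,n+1}.
$$

This completes the induction.

*Step 2: the tilts carry little information.* Let $R_{j,n}$ be the law of $d$ independent Poisson variables with mean $T_j^2\delta_{j,n}/q_{j,n}$. The relative entropy between Poisson laws with means $\lambda$ and $\lambda'$ is $\lambda\log(\lambda/\lambda')-\lambda+\lambda'$. Here $\lambda/\lambda'\le2/\delta_{j,n}$ in every coordinate, so

$$
\mathbb E\operatorname{KL}\big(\operatorname{Law}(\Pi_{j,n}\mid\mathcal G_n)\,\|\,R_{j,n}\big)\le CdT_j^2\,\frac{\delta_{j,n}\log(e/\delta_{j,n})}{q_{j,n}}\le CdT_j^2a_{j,n}^2 .
$$

Consider the family $(\Pi_{k,n'})_{k\le j,\,n'<n}$. Its mutual information with $\xi$ is at most the relative entropy of their joint law with respect to $\operatorname{Law}(\xi)\otimes\bigotimes R_{k,n'}$. Apply the chain rule in the index $n'$. By convexity, each term can only increase if we condition on all of $\mathcal G_{n'}$. Since the family determines $\Theta_1^n,\dots,\Theta_j^n$, we get

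$$
\mathcal I(\xi;\Theta^n_1,\dots,\Theta^n_j)\le Cd\sum_{k\le j}T_k^2\sum_{n'}a_{k,n'}^2\le Cd\sum_{k\le j}T_k^2A_k^2 .
$$

Also, because $\delta_{k,n'}\le a_{k,n'}^2$,

$$
\mathbb E|\Theta^n_k|_1\le21\,dT_k^2\sum_{n'}\delta_{k,n'}\le21\,dT_k^2A_k^2 .
$$

Thus (6) holds for every $n$ with $u_j=C_0A_j$, where $C_0\ge e^2$ is an absolute constant.

*Step 3: comparison.* Fix $n\ge1$, and let $\bar r^n$ be the process of Lemma A.3 for these jumps and the tilts $\Theta^n_j$. The jumps and tilts are non-negative, so Lemma A.1 gives $r\le\bar r^n$. Hence Lemma A.3 implies

$$
\mathbb E\|\bar r^n_\ell-r_\ell\|=\frac1d\,\mathbb E\langle\mathbf 1,\bar r^n_\ell-r_\ell\rangle\le C\sum_jA_j .
$$

On $J_j$, consider the path

$$
\tilde v_\ell=v^n_\ell+u_je^{-\gamma(\ell-\ell_0-j+1)}\mathbf 1 .
$$

It is at least $v^n_\ell+A_j\mathbf 1$. By (8), it is therefore a subsolution of the equation for $\bar r^n$, with forcing $g^n$. At the start of the block, its added shift equals the jump of $\bar r^n$. Applying Lemma A.1 block by block gives

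$$
\mathbb E\|(v^n_\ell-\bar r^n_\ell)_+\|\le2e^{2dT_L^2L}\sum_j\delta_{j,n},
$$

which tends to zero as $n\to\infty$.

Finally, $v=v^n+\sum_{n'<n}p^{n'}$, and $\sum_{n'}\mathbb E\|p^{n'}_\ell\|\le42\delta_j$ on $J_j$. Letting $n\to\infty$ gives

$$
\mathbb E\|(v_\ell-r_\ell)_+\|\le42\delta_j+C\sum_kA_k\qquad(\ell\in J_j).
$$

This is the claimed bound. It extends to the right endpoint by continuity. ∎

**Proof of Theorem 5.1.** Apply Proposition A.4 with $v=\hat r$, $a=0$ and $g=(\hat m-f(\ell,\hat r))_+$. This bounds the positive part of $\hat r-r$. The law of $-X$ is ferromagnetic and $-\xi$ is a seed, so reflection gives the same bound for the negative part. ∎

**Proof of Corollary 5.2.** For each seed, the initial error, the integrated residuals and $\hat r_\ell$ depend continuously on $(\hat r_{\ell_0},\hat m)$ in the separable space $Q\times L^1([\ell_0,\ell_0+L];Q)$. The set $\mathcal A(\xi)$ is open and contains the exact path. The supremum may therefore be restricted to a fixed countable dense family, and it is measurable. Select the first admissible member that comes within $1/n$ of the supremum, apply Theorem 5.1, and let $n\to\infty$. ∎

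**Proof of the claims in Example 5.3.** Put $\Lambda_i=e^{-\tau^2/2}\cosh(\tau\xi_{\ell,i})$ and $\Lambda=\prod_i\Lambda_i$. Then

$$
f_i(\ell,0)=\frac{\Lambda}{1+\Lambda}\tanh(\tau\xi_{\ell,i}).
$$

Let $G(\tau)=\mathbb E\sqrt{\Lambda_1}$. Using $\Lambda/(1+\Lambda)\le\sqrt\Lambda$, independence and Cauchy–Schwarz, we get

$$
\mathbb E|f_i(\ell,0)|\le G(\tau)^{d-1}\min(\tau,1).
$$

The function $G$ is continuous and below $1$ for $\tau>0$. It tends to $0$ at infinity, and $1-G(\tau)\sim\tau^4/16$ at zero. Hence $G(\tau)\le\exp(-\min(\tau,1)^4/C)$, which gives the residual bound. The initial error is at most $d^{-1/2}$ by Proposition 4.1, while $\mathbb E\|X_1\|=1/2$. ∎

### A.4 Proofs for Section 6

**Proof of Proposition 6.2.** The initial prediction is $\mu$ in all three cases, so we take $\hat r_0=\mu$. We let $\hat m_k$ be the prediction that the method actually uses. It remains to bound the offsets.

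*Linear schedule.* The velocity is $(\eta_X-X_t)/(1-t)$. In the variable $x=X_t/(1-t)$, Euler's method reads $x_{k+1}=x_k+(\tau_{k+1}-\tau_k)\hat m_k$. Thus $c_k=0$.

*Lazy ODE schedule.* The velocity at a state $\hat X$ is $-\hat X\tan\varphi+\eta_X/\cos\varphi$. Put $x=\hat X/\cos\varphi$. A step from $\varphi$ to $\varphi+u$ reads

$$
x^+=\frac{\cos\varphi-u\sin\varphi}{\cos(\varphi+u)}\,x+\frac u{\sin u}\,(\tau^+-\tau)\,\hat m .
$$

On our grid, $\cos\varphi\le2\cos(\varphi+u)$ and $u\le h+\tau_0$. So both fractions are $1+O(u^2)$. The sum of $u^2$ over the steps up to $\tau_k$ is at most $(h+\tau_0)\min(\tau_k,\pi/2)$. Unrolling the recursion gives

$$
\|x_k-z-\tau_k\hat r_k\|\le C(h+\tau_0)\tau_k(\|z\|+1),
$$

and hence $\mathbb E\|c_k\|\le C(h+\tau_0)$.

*Lazy point mass schedule.* In the time $\beta$, equation (1) is

$$
dX_\beta=\frac{\eta_X-X_\beta}{1-\beta}\,d\beta+dW_\beta .
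$$

Put $v=\tau^2=\beta/(1-\beta)$. Then $M_v=\tau\xi_\ell$ is a Brownian motion with $dM_v=(1+v)\,dW_\beta$. In the variable $y=X_\beta/(1-\beta)$, the scheme reads

$$
y^+=y+(v^+-v)\hat m+(1+v^+)(W_{\beta^+}-W_\beta).
$$

Writing $v^+$ for the first grid value above $v$, we obtain

$$
\tau_k^2c_k=\int_0^{\tau_k^2}\frac{v^+-v}{1+v}\,dM_v .
$$

For $v\ge\tau_0^2$ we have $v^+-v\le4hv$. Since $v^2/(1+v)^2\le v$, each coordinate of the integral has variance at most $\tau_0^6+8h^2\tau_k^4$. Thus $\mathbb E\|c_k\|\le\tau_0+3h$. ∎

**Proof of Theorem 6.3.** Interpolate the solver by setting $\hat m_\ell=\hat m_k$ on $[\ell_k,\ell_{k+1})$. Fix $\ell$ in this interval, and put

$$
y_k=\tau_k\xi_{\ell_k}+\tau_k^2(\hat r_k+c_k),\qquad y=\tau\xi_\ell+\tau^2\hat r_\ell,\qquad \pi=\rho_{\tau_k,y_k}.
$$

We claim that

$$
\mathbb E\operatorname{KL}(\pi\|\rho_{\tau,y})\le C\delta\tau^2d .
$$

For bounded $\phi$, let $\Gamma(\phi)=\log\int e^\phi d\pi-\int\phi\,d\pi$. This functional is convex, ignores additive constants, vanishes at $0$, and satisfies $\Gamma(\phi+\psi)\le\Gamma(\phi)+2\sup_Q|\psi|$. The relative entropy in the claim is $\Gamma$ evaluated at

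$$
x\mapsto\langle y-y_k,x\rangle-(\tau^2-\tau_k^2)|x|^2/2 .
$$

The Ornstein–Uhlenbeck transition gives

$$
\tau\xi_\ell=(1+\lambda)\tau_k\xi_{\ell_k}+G,\qquad 0\le\lambda\le2h\le1.
$$

Here $G$ is centered isotropic Gaussian, with coordinate variance at most $2h\tau^2$, and is independent of $(\pi,\xi_{\ell_k})$. Put $\phi(x)=\tau_k\langle\xi_{\ell_k},x-\mu\rangle$. Up to a constant, the function above equals $\lambda\phi+\langle G,\cdot\rangle+\psi$, where

$$
\sup_Q|\psi|\le Ch\tau^2d+\tau^2|c_k|_1 .
$$

Remove $\psi$, average over $G$ using Jensen's inequality, and use convexity in $\lambda$. This gives

$$
\mathbb E\operatorname{KL}(\pi\|\rho_{\tau,y})\le2h\,\mathbb E\Gamma(\phi)+C\delta\tau^2d .
$$

It remains to bound $\Gamma(\phi)$, although $\pi$ and $\phi$ depend on the same seed. Write $\pi\propto e^{\phi+\psi'}\rho$, where $\sup_Q|\psi'|\le S:=\tau^2(\frac32d+|c_k|_1)$. Let $F(u)=\log\int e^{u\phi+\psi'}d\rho$. Convexity gives

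$$
\Gamma(\phi)=F(2)-F(1)-F'(1)\le F(2)-2F(1)+F(0).
$$

We have $F(0)\le S$. Since $\int\phi\,d\rho=0$, Jensen's inequality gives $F(1)\ge-S$. Finally, $F(2)\le S+\log\int e^{2\phi}d\rho$, and

$$
\mathbb E\log\int e^{2\phi}d\rho\le\log\int e^{2\tau_k^2|x-\mu|^2}\rho(dx)\le8\tau^2d .
$$

Therefore $\mathbb E\Gamma(\phi)\le18\tau^2d$, and the claim follows.

Set $a=(\delta\log(e/\delta))^{1/4}\le1$ and $g_\ell=(\hat m_k-f(\ell,\hat r_\ell+a\mathbf 1))_+$. Lemma A.2 with $u=\tau^2a$ gives

$$
\mathbb E\|g_\ell\|\le\delta+C\delta/a\le C\delta/a .
$$

Moreover, $\omega(C\delta/a)\le Ca$. The initial error is at most $\delta+\Delta(\tau_0)$, and $\omega$ is subadditive. Proposition A.4 and the reflected argument therefore give

$$
\mathbb E\|\hat r_N-r_{\ell_N}\|\le CLa+C\omega(\Delta(\tau_0)).
$$

Proposition 4.1(3) completes the proof. ∎

**Proof of Corollary 6.4.** Use Theorem 6.3 with $\delta=C(h+\tau_0)$ and $\tau_N=16/\zeta$, so that $\tau_0=16e^{-L}/\zeta$.

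For part 1, take $L=\lceil C_1\log((2+\chi)/\zeta)\rceil$ with $C_1$ large. Then $\omega(\tau_0\sqrt\chi)$ and $L(\tau_0\log(e/\tau_0))^{1/4}$ are smaller than any prescribed constant multiple of $\zeta$. It remains to take $h$ to be a small multiple of $(\zeta/L)^4/\log(L/\zeta)$.

For part 2, it suffices to show that $\Delta(\tau)\to0$ as $\tau\to0$, uniformly in the side length of the cube. We can then choose first $L$ and afterwards $h$, independently of the side length.

Let $M_R$ be the magnetization at the center of a box of radius $R$ with plus boundary conditions. At the critical temperature, $M_R\to0$ as $R\to\infty$. This is due to Yang (1952) for $D=2$, and Aizenman et al. (2015) prove it for all $D\ge3$.

Suppose the side length is at least $n$. Let $\mathcal G$ be generated by the spins on a grid of walls with spacing $n$. All but a fraction $C_DR/n$ of the sites are farther than $R+1$ from the walls and the boundary. At these sites, the Markov property and monotonicity give $|\mathbb E[X_i\mid\mathcal G]-\mu_i|\le2M_R$.

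Given $\mathcal G$, the cells between the walls are independent and have at most $n^D$ sites each. Applying Proposition 4.1(3) in each cell gives

$$
\mathbb E\big\|\mathbb E[X\mid\mathcal G,Z+\tau X]-\mathbb E[X\mid\mathcal G]\big\|\le\tau n^{D/2}.
$$

By conditional Jensen,

$$
\Delta(\tau)\le2M_R+2C_DR/n+\tau n^{D/2}.
$$

For smaller cubes, the same bound follows from $\Delta(\tau)\le\tau\sqrt d$. Choose $R$ large, then $n$ large, then $\tau$ small. ∎

### A.5 Proof of Theorem 7.1

Let $m^\nu$ and $r^\nu$ be the posterior mean and the solution of (2) for $\nu$. Put $K(\tau)=\operatorname{KL}(P^\nu_\tau\|P_\tau)$. The mismatched estimation identity (Verdú, 2010) states that

$$
K(\tau)=\int_0^\tau u\,\mathbb E_{x\sim P^\nu_u}\big|m^\nu(u,ux)-m(u,ux)\big|^2\,du. \tag{9}
$$

Regard $r^\nu$ as an approximate path for $\rho$. Its residual is $(m^\nu-m)(\tau,\tau x^\nu_\ell)$, where $x^\nu_\ell=\xi_\ell+\tau r^\nu_\ell$ has law $P^\nu_\tau$. By Cauchy–Schwarz, (9) and (3), its expected integrated residual on $J_j$ is at most

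$$
\Big(\frac{K(T_j)}{T_{j-1}^2d}\Big)^{1/2}\le e\delta .
$$

Dividing (9) by $\tau^2$ and letting $\tau\to0$ shows that the means of $\nu$ and $\rho$ differ by at most $\sqrt2\,\delta$ in $\|\cdot\|$. Take $e^{\ell_0}=\delta/\sqrt d$ and $L=\lceil\log(e\sqrt d/\delta^2)\rceil$. By Proposition 4.1(3), the initial error is at most $4\delta$. At the end of the window, each path is within $4\delta$ of its own limit in expectation. Theorem 5.1 now gives the stated bound.

Finally, take an optimal coupling of $\nu$ and $\rho$. Joint convexity of relative entropy gives $K(\tau)\le\tau^2W_2(\nu,\rho)^2/2$, which proves the last assertion. ∎
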